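\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{CFMA Achieves the Dominant Face of the Gaussian MIMO MAC Outside a Layer of Constant Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compute-forward multiple access (CFMA) serves $L$ users with $L$ lattice codebooks and $L$ single-user decoding steps, without time sharing or rate splitting. This paper studies it on the real Gaussian multiple-input multiple-output (MIMO) multiple access channel (MAC) with $t$ antennas per user and given input covariances. We scale each codebook by a matrix and take the coefficients of the decoded combinations from an order in a division algebra of degree $t$. For $t=1$ these are the ordinary integers. We prove that there is a constant $c$, depending only on $L$ and $t$, such that on every channel the scheme achieves, with no rate loss, every tuple on the dominant face that has slack at least $c$ in the other rate constraints. The constant is not explicit, and it cannot be zero. We also show that the choice of coefficients matters. With white inputs and $Lt/2$ receive antennas, on almost every channel, the CFMA rate expression with commutative coefficients gives a high-power fraction of the symmetric capacity that tends to zero as $L$ and $t$ both grow. The new scheme attains the symmetric capacity of these channels at all large powers.
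\end{abstract}

\section{Introduction}\label{sec_intro}
When several transmitters share a receiver, each signal interferes with the others. Successive cancellation resolves this interference with single-user decoders, but among the rate tuples of maximal sum rate, which form the dominant face of the capacity region, it reaches only the corners. The other tuples are usually obtained by joint decoding, by time sharing, or by splitting the users into more virtual users \cite{RU96}.

Compute-and-forward \cite{NG11} offers another way, in which the receiver decodes integer combinations of lattice codewords. Decoding a full set of combinations comes within a constant gap of the sum capacity \cite{OEN14}, and successive decoding attains it \cite{OEN13,NCNC16}. In these results the channel dictates which sum-rate optimal tuples are obtained.

CFMA \cite{ZG17} scales the users' lattices in order to steer the rates. It covers the whole dominant face of the two-user scalar MAC at high enough signal-to-noise ratio. For more users, \cite{ZG17} gives a partial analysis, observes that part of the three-user face is missed even at high power, and conjectures a power threshold for the symmetric point of the symmetric channel. Zhang, Evans and Zhu \cite{ZEZ23} extend CFMA to two MIMO users with one codebook each. Their condition for sum capacity fails on most of the generic $2$-by-$2$ channels they simulate, and they ask whether a modified scheme can achieve capacity for all channel coefficients. Their later paper \cite{ZEZ24} adds a choice of precoders and a variant with one codebook per antenna, again for two users and under conditions on the channel.

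This paper answers the question for any number $L$ of users with $t$ antennas each, up to a boundary layer of constant width. We keep one codebook per user, but replace the scaling factors by $t\times t$ matrices and the integers by a noncommutative ring of $t\times t$ matrices. For given input covariances, Theorem~\ref{thm_main} shows that a tuple on the dominant face is achieved exactly whenever each rate constraint is either tight or has slack at least $c(L,t)$. The constant does not depend on the channel, the powers or the number of receive antennas. For $t=1$ this is a result about ordinary CFMA with algebraic successive cancellation \cite{OEN14}. The proof gives no value for $c(L,t)$, and Section~\ref{sec_weak} shows that the scheme does need some layer. Theorem~\ref{thm_loss} explains the change of ring: for white inputs, $Lt/2$ receive antennas, $t\ge3$ and large even $L$, the rate expression with integer coefficients loses degrees of freedom on almost every channel, even with matrix scalings.

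Several ingredients come from earlier work. Commutative rings of algebraic integers have been used in compute-and-forward \cite{HNW15,LCLB17}. Cyclic division algebras are standard in space-time coding \cite{SRS03}, and random lattices over their orders are studied in \cite{Gar23}. Our main tools are the equidistribution theorem of Eskin, Mozes and Shah \cite{EMS96} and the nondivergence estimate of Kleinbock and Margulis \cite{KM98}, which we apply along the lines of \cite{SZ19,Zha19}. These yield a design that approximately meets the conditions for a prescribed rate tuple. A transversality argument then makes it exact.

\section{System Model}\label{sec_model}
There are $L\ge2$ users with $t$ antennas each and a receiver with $r$ antennas. The channel matrices $H_l\in\RR^{r\times t}$ are fixed and known to all terminals. Over $n$ channel uses the output is
\begin{equation}
Y=\sum_{l=1}^L H_lX_l+Z,
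\end{equation}
where $Z$ has independent standard Gaussian entries. The input $X_l\in\RR^{t\times n}$ must satisfy $X_lX_l^T\preceq nK_l$ for a given matrix $K_l=B_lB_l^T$, with $B_l\in\RR^{t\times t}$. Put $N=Lt$, $G_l=H_lB_l$ and $G=[G_1\cdots G_L]$.

Logarithms are natural, $|\cdot|$ applied to a matrix is the determinant, and $[m]=\{1,\dots,m\}$. Matrices are divided into blocks of $t$ rows and columns. We write $M_J$ for the block rows of $M$ indexed by $J$, and $M_{I,J}$ for a block submatrix. Let $\vol(M)=|MM^T|^{1/2}$, with value $1$ for an empty matrix. For nonsingular $x\in\RR^{N\times N}$, define $\varphi(x)\in\RR^L$ by
\begin{equation}
\varphi_m(x)=\log\vol(x_{[m]})-\log\vol(x_{[m-1]}).
\end{equation}
Thus $2\varphi_m(x)$ is the log-determinant of the $m$th pivot in the block Cholesky factorization of $xx^T$.

For $J\subseteq[L]$ let $R(J)=\sum_{l\in J}R_l$ and
\begin{equation}
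C(J)=\tfrac12\log\Big|I_r+\sum_{l\in J}G_lG_l^T\Big|,\qquad s(J)=C(J)-R(J).
\end{equation}
We call $s(J)$ the slack of $J$. The capacity region consists of the nonnegative tuples whose slacks are all nonnegative, and its dominant face $\mathcal F$ is the part where $s([L])=0$. Under trace constraints the capacity region is the union of these regions over the admissible $K_l$ \cite{EK11}, and our results apply to each of them.

Let $S=(I_N+G^TG)^{-1}$, and let $S^{1/2}$ be its lower triangular Cholesky factor. Jacobi's identity for complementary minors gives
\begin{equation}\label{eq_jacobi}
\tfrac12\log|S_{J,J}|=C(J^c)-C([L]).
\end{equation}

\section{Coding scheme}\label{sec_coding}
A \emph{coefficient ring} is a discrete subring $\cO\subset\RR^{t\times t}$ containing $I_t$, such that its nonzero elements are nonsingular and every square block matrix over $\cO$ has an integer determinant. Its \emph{rank} $\delta$ is the dimension of its real span. The algebra $\cD=\QQ\cO$ is finite-dimensional and has no zero divisors, so it is a division ring and Gaussian elimination can be carried out over it. The scheme of \cite{ZEZ23} uses $\ZZ I_t$, which has rank $1$.

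We use a ring $\cO_t$ of rank $t^2$, fixed once for each $t$. Let $\mathbb F$ be a totally real cyclic number field of degree $t$, with Galois generator $\tau$, and let $q$ be a prime that is inert in $\mathbb F$. For example, take a prime $\ell\equiv1\pmod{2t}$, the degree-$t$ subfield of $\QQ(\cos(2\pi/\ell))$, and a prime $q$ that is a primitive root modulo $\ell$. Let $\Pi$ have ones on the superdiagonal, $q$ in the lower left corner and zeros elsewhere. Define
\begin{equation}
\cO_t=\Big\{\sum_{j=0}^{t-1}\diag(x_j,\tau x_j,\dots,\tau^{t-1}x_j)\,\Pi^j\;:\;x_j\text{ algebraic integers of }\mathbb F\Big\}.
\end{equation}
This is an order in the cyclic algebra $(\mathbb F/\QQ,\tau,q)$, which is a division algebra because $q^j$ is not a norm from $\mathbb F$ for $0<j<t$. Determinants over $\cO_t$ are reduced norms and hence integers \cite{Rei75}. So $\cO_t$ is a coefficient ring and a full lattice in $\RR^{t\times t}$. Note that $\cO_1=\ZZ$.

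A \emph{design} $(D,A,E)$ over $\cO$ consists of
\begin{itemize}
\item a scaling matrix $D=\diag(D_1,\dots,D_L)$, with $D_l\in\RR^{t\times t}$ and $|D_l|>0$;
\item a nonsingular coefficient matrix $A=(a_{ml})\in\cO^{L\times L}$;
\item a unit lower triangular matrix $E\in\cD^{L\times L}$.
\end{itemize}
The matrix $E$ describes algebraic successive cancellation \cite{OEN14}, and we write $EA=(\tilde a_{ml})$.

The users have nested lattices $\Lambda_l\subset\RR^{t\times n}$, each closed under left multiplication by $\cO$. With the shaping region $\cT=\{V\in\RR^{t\times n}:VV^T\preceq nI_t\}$ and a fixed dither $d_l$, the codebook of user $l$ is
\begin{equation}
\mathcal C_l=\cT\cap D_l^{-1}(\Lambda_l+d_l).
\end{equation}
To send $V_l\in\mathcal C_l$, the user transmits $X_l=B_lV_l$. The corresponding lattice point is $T_l=D_lV_l-d_l$. The receiver decodes
\begin{equation}
U_m=\sum_{l=1}^L a_{ml}T_l,\qquad m=1,\dots,L,
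\end{equation}
in this order and then inverts $A$. Each step is one lattice decoding in a coset of one of the $\Lambda_l$.

\section{Achievable Rates}\label{sec_rate}
For a design over any coefficient ring, define
\begin{equation}\label{eq_rate}
r_l=\log|D_l|-\max_{m:\,\tilde a_{ml}\ne0}\varphi_m(ADS^{1/2}).
\end{equation}

\begin{thm}\label{thm_rate}
For every design over $\cO_t$, the CFMA scheme achieves the rates $R_l=\max\{r_l,0\}$, $l\in[L]$.
\end{thm}

\begin{IEEEproof}
Write $\cO=\cO_t$ and $\varphi_m=\varphi_m(ADS^{1/2})$, and let $\theta_l$ be the maximum in (\ref{eq_rate}). Fix a small $\eta>0$ and let $n=kt$ with $k\ge2$. Draw $V_1,\dots,V_L$ independently and uniformly from $\cT$. The lattices will be drawn independently of these and of $Z$, and $d_l$ will be $D_lV_l$ reduced modulo $\Lambda_l$. Symbols without a subscript denote stacked matrices, so that $Y=GV+Z$.

\emph{Effective noise.} Factor $ADSD^TA^T=F\diag(\Sigma_1,\dots,\Sigma_L)F^T$ with $F$ block unit lower triangular. Then $|\Sigma_m|=e^{2\varphi_m}$. Put
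\begin{equation}
W=F^{-1}AD(V-SG^TY)=F^{-1}AD(SV-SG^TZ).
\end{equation}
The law of $V_l$ is invariant under orthogonal matrices acting on the right. Hence $V_lV_j^T/n\to0$ for $j\ne l$ and $VZ^T/n\to0$ in probability. Also $V_lV_l^T\preceq nI$, $ZZ^T/n\to I$ and $S^2+SG^TGS=S$. It follows that, with probability tending to one, the $m$th block row $W_m$ lies in
\begin{equation}
\cE_m=\{w\in\RR^{t\times n}:\tr(w^T\Sigma_m^{-1}w)\le tn(1+\eta)\}.
\end{equation}
The volume of this ellipsoid is at most $(2\pi e(1+\eta))^{tn/2}e^{n\varphi_m}$.

\emph{Lattices.} We adapt the averaging argument of \cite{DR47}. Choose an integer $\kappa\ge1$ with $\kappa E\in\cO^{L\times L}$, and a prime $p\nmid\kappa$. Choose $\nu>0$ and integers $j_l\ge0$ such that $\nu_l=\nu p^{t^2j_l}$ satisfies
\begin{equation}\label{eq_nu}
1\le\frac{\nu_l}{(2\pi e(1+\eta))^{tn/2}e^{n(\theta_l+\eta)}}\le p^{t^2}.
\end{equation}
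Let $\xi_2,\dots,\xi_k$ be independent and uniform on $\RR^{t\times t}/\cO$, and define
\begin{equation}
\Lambda_l=\big\{\big(\varepsilon x_1,\lambda(x_2+x_1\xi_2),\dots,\lambda(x_k+x_1\xi_k)\big):x_1\in p^{j_l}\cO,\ x_2,\dots,x_k\in\cO\big\}.
\end{equation}
Let $\Lambda_0$ be the same lattice with exponent $j_0=0$. Given $\varepsilon>0$, choose $\lambda$ so that $\Lambda_0$ has covolume $\nu$. The $\Lambda_l$ are nested left $\cO$-modules of covolume $\nu_l$ and of $p$-power index in $\Lambda_0$.

Let $f$ be continuous with compact support. As $\varepsilon\to0$ we have $\lambda\to\infty$, so the nonzero lattice points with $x_1=0$ leave the support of $f$. If $x_1\neq0$, then $x_1$ is nonsingular, so $\xi\mapsto x_1\xi$ is a surjective endomorphism of the torus $\RR^{t\times t}/\cO$ and $x_1\xi_j$ is uniform on it. Averaging over the $\xi_j$ therefore leaves a Riemann sum in $\varepsilon x_1$, and
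\begin{equation}\label{eq_mean}
\lim_{\varepsilon\to0}\mathbb E\sum_{x\in\Lambda_l\setminus\{0\}}f(x)=\frac1{\nu_l}\int f .
\end{equation}

\emph{Decoding.} The receiver computes $ADSG^TY-Ad=U-FW$. If it knows $U_1,\dots,U_{m-1}$, it obtains $W_1,\dots,W_{m-1}$ and then $U_m-W_m$. Let $\Lambda^{(m)}$ be the finest $\Lambda_l$ with $\tilde a_{ml}\ne0$. Then
\begin{equation}
\kappa U_m+\sum_{j<m}\kappa E_{mj}U_j=\sum_l\kappa\tilde a_{ml}T_l\in\Lambda^{(m)}.
\end{equation}
Multiplication by $\kappa$ is a bijection of $\Lambda_0/\Lambda^{(m)}$, so the receiver knows the coset $U_m+\Lambda^{(m)}$. As in \cite{Loe97}, it looks for a unique point of this coset in $U_m-W_m+\cE_m$.

If $W_m\in\cE_m$, an error requires $W_m+x\in\cE_m$ for some nonzero $x\in\Lambda^{(m)}$. The function $f(x)=\Pr(W_m\in\cE_m,\,W_m+x\in\cE_m)$ is continuous, has compact support, and has integral at most $\Vol(\cE_m)$. Since $\Lambda^{(m)}=\Lambda_l$ for some $l$ with $\theta_l\ge\varphi_m$, (\ref{eq_nu}) and (\ref{eq_mean}) bound the probability of this error by $2e^{-n\eta}$ for small $\varepsilon$. The total error probability thus tends to zero.

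\emph{Rates.} Given the lattices and dithers, the $V_l$ are independent and uniform on the codebooks $\mathcal C_l$. The dither $d_l$ has density $\#\mathcal C_l/\Vol(D_l\cT)$ on a fundamental domain of volume $\nu_l$. So, except with probability at most $1/n$,
\begin{equation}
\#\mathcal C_l\ge\frac{|D_l|^n\Vol(\cT)}{n\nu_l}.
\end{equation}
A matrix with independent $\mathcal N(0,1-\eta)$ entries lies in $\cT$ with probability tending to one, which gives $\Vol(\cT)\ge(2\pi e(1-\eta))^{tn/2}e^{-o(n)}$. Hence $n^{-1}\log\#\mathcal C_l\ge r_l-O(\eta)-o(1)$, and $\mathcal C_l$ is nonempty in any case. Fix lattices and dithers for which these bounds hold and the error probability is small. Passing to random subcodebooks of any smaller sizes preserves the average error probability. Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
For $L=2$, $D_l=\beta_lI_t$, $A$ over $\ZZ I_t$ and $E=I$, (\ref{eq_rate}) is the rate pair of \cite[Theorem 1]{ZEZ23}.
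\end{remark}

\section{Capacity Achievability}\label{sec_cap}
\begin{thm}\label{thm_main}
For all $L\ge2$ and $t\ge1$ there is a finite constant $c=c(L,t)$ with the following property. Let $r$, the $H_l$ and the $K_l$ be arbitrary. Let $R\in\mathcal F$, and suppose that for every $J\subseteq[L]$ either $s(J)=0$ or $s(J)\ge c$. Then, for a suitable numbering of the users, there is a design over $\cO_t$ with $r_l=R_l$ for all $l$. In particular, CFMA achieves $R$.
\end{thm}

Let $\cG=\mathrm{SL}_N(\RR)$ and $\Gamma=\cG\cap\cO_t^{L\times L}$. The group $\Gamma$ is an arithmetic lattice in $\cG$ for the $\QQ$-form $\mathrm{SL}_L(\cD)$, where $\cD=\QQ\cO_t$ \cite{BHC62}. Let $\cH\subset\cG$ be the group of block diagonal matrices whose blocks have positive determinants. For $h\in\cH$, the number $\varphi_l(h)$ is the log-determinant of the $l$th block. For $g\in\cG$ put
\begin{equation}
\omega(g)=\min_{\emptyset\ne J\subsetneq[L]}\vol(g_J).
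\end{equation}
The theorem rests on the following lemma, which is proved in Section~\ref{sec_exact}.

\begin{lem}\label{lem_key}
There is a constant $c_0(L,t)>0$ such that, for every $g\in\cG$ with $\log\omega(g)\ge c_0(L,t)$, there exist $A\in\Gamma$ and $h\in\cH$ with
\begin{enumerate}
\item[(a)] $\varphi(Ahg)=\varphi(h)$;
\item[(b)] $\varphi_1(h)<\dots<\varphi_L(h)$;
\item[(c)] $A_{[m],[m]}$ nonsingular for every $m$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
Let $c=\max_{2\le L'\le L}c_0(L',t)$. Take a maximal chain $\emptyset=J_0\subsetneq\dots\subsetneq J_k=[L]$ of sets with $s(J_j^c)=0$, and number the users so that these sets are initial segments. Put $D^0=\diag(e^{R_1/t}I_t,\dots,e^{R_L/t}I_t)$ and $g=D^0S^{1/2}$. By (\ref{eq_jacobi}),
\begin{equation}
\log\vol(g_J)=R(J)+C(J^c)-C([L])=s(J^c).
\end{equation}
Let $g^{(j)}$ be the diagonal block of $g$ belonging to the group of users $J_j\setminus J_{j-1}$. For a subset $J$ of this group, the triangular form of $g$ gives $\vol(g_{J_{j-1}\cup J})=\vol(g_{J_{j-1}})\vol(g^{(j)}_J)=\vol(g^{(j)}_J)$. Hence $|g^{(j)}|=1$. If the group has at least two users, maximality of the chain and the hypothesis on the slacks give $\log\omega(g^{(j)})\ge c$.

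Apply Lemma~\ref{lem_key} to each such $g^{(j)}$, and take identity matrices for groups with one user. Assemble the results into matrices $A$ and $h$ that are block diagonal over the groups, and set $D=hD^0$. The matrix $ADS^{1/2}=Ahg$ is block lower triangular over the groups, so (a) gives $\varphi(ADS^{1/2})=\varphi(h)$.

By (c), Gaussian elimination over $\cD$ within each group needs no row exchanges. It yields $E$ such that $\tilde a_{ll}\ne0$, and such that $\tilde a_{ml}\ne0$ only if $m\le l$ and $m,l$ lie in the same group. By (b), the maximum in (\ref{eq_rate}) is attained at $m=l$. Therefore $r_l=\log|D_l|-\varphi_l(h)=R_l$.
\end{IEEEproof}

Condition (a) is a system of $L-1$ equations. We first show that $Ahg$ can approximate any prescribed matrix when $\omega(g)$ is large. We then correct the error by a very small change of $h$.

\subsection{Approximate designs}
We use two published results, in the following special cases.

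\emph{Nondivergence} \cite[Theorem 5.2 and Proposition 3.2]{KM98}. Let $M\subset\RR^d$ be a lattice and $I$ an interval of length one. Let $x(y)$ be a $d\times d$ matrix polynomial of degree at most $L$, nonsingular on the concentric interval of length $3^d$. Suppose that for every primitive sublattice $M'\subseteq M$ there is $y\in I$ such that $M'x(y)$ has covolume at least $\rho>0$ in its span. Then, for some $y\in I$, all nonzero vectors of $Mx(y)$ have length at least $\varepsilon_0$, where $\varepsilon_0>0$ depends only on $M$, $L$ and $\rho$.

\emph{Equidistribution} \cite[Theorem 2.1]{EMS96}. Let $\gamma_i\in\Gamma$, and suppose that no proper algebraic $\QQ$-subgroup of $\cG$ contains $\gamma_i\cH\gamma_i^{-1}$ for infinitely many $i$. Then the images of any absolutely continuous probability measure on $\cH$ under $h\mapsto\Gamma\gamma_ih\gamma_i^{-1}$ converge weakly to the invariant probability measure on $\Gamma\backslash\cG$.

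The latter theorem is stated for sequences of $\QQ$-homomorphisms, and its other hypotheses hold automatically for conjugations by elements of $\Gamma$. It does not require $\Gamma\cap\cH$ to be a lattice in $\cH$; see also \cite[Section 3.2]{Zha19}.

\begin{lem}\label{lem_compact}
There are compact sets $\cH_0\subset\cH$ and $\cG_0\subset\cG$ such that, whenever $\omega(g)\ge1$, we have $\gamma hg\in\cG_0$ for some $\gamma\in\Gamma$ and $h\in\cH_0$.
\end{lem}

\begin{IEEEproof}
The constants $c_1,c_2$ below depend only on $L$ and $t$. Let $M=\cO_t^L\subset\RR^{t\times N}$, a lattice of rank $d=Lt^2$ on which $N\times N$ matrices act from the right. Put $b(y)=\diag(yI_t,y^2I_t,\dots,y^LI_t)$ and $I=[3^d,3^d+1]$. For a $\QQ$-subspace $\Delta\subseteq\cD^L$, define
\begin{equation}
\psi(\Delta)=\int_I\log\operatorname{covol}\big((\Delta\cap M)b(y)g\big)\,dy,\qquad\psi(0)=0.
\end{equation}
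We show that $\psi$ is bounded below uniformly in $g$.

First let $\Delta$ be a left $\cD$-subspace. Let $J$ be the set of positions that occur as the last nonzero position of a vector of $\Delta$. Choose a $\ZZ$-basis of $\Delta\cap M$ adapted to the filtration by this position. For each $l\in J$, exactly $t^2$ basis vectors end at position $l$, and their $l$th entries span a sublattice of finite index in $\cO_t$. The exterior product of the basis, after applying $b(y)g$, is a vector polynomial in $y$ of degree at most $Ld$. Its leading coefficient has norm at least
\begin{equation}
\operatorname{covol}(\cO_t)^{\#J}\vol(g_J)^t\ge\operatorname{covol}(\cO_t)^{\#J}.
\end{equation}
Project onto the direction of this coefficient and factor the resulting scalar polynomial. Since $\int_I\log|y-z|\,dy\ge-2$ for every complex $z$, we obtain $\psi(\Delta)\ge-c_1$.

For general subspaces, the standard inequality for covolumes gives
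\begin{equation}
\psi(\Delta\cap\Delta')+\psi(\Delta+\Delta')\le\psi(\Delta)+\psi(\Delta').
\end{equation}
Let $a$ belong to a fixed $\ZZ$-basis of $\cO_t$. Left multiplication by $a$ is injective, maps $M$ into itself and commutes with the right action. Hence $\psi(a\Delta)\le\psi(\Delta)+c_2$ with $c_2>0$. Put
\begin{equation}
\Psi(\Delta)=\psi(\Delta)+c_2\dim\Delta\,(d-\dim\Delta).
\end{equation}
For fixed $g$, only finitely many subspaces have $\psi$ below a given bound, so $\Psi$ has a minimizer $\Delta$. If $a\Delta\ne\Delta$, then $\Delta\cap a\Delta$ and $\Delta+a\Delta$ have dimensions $\dim\Delta\mp j$ for some $j\ge1$, and
\begin{equation}
\Psi(\Delta\cap a\Delta)+\Psi(\Delta+a\Delta)\le2\Psi(\Delta)+c_2-2c_2j^2<2\Psi(\Delta).
\end{equation}
This is impossible, so the minimizer is a left $\cD$-subspace. Consequently $\psi\ge-c_1-c_2d^2$ on all subspaces.

Nondivergence now gives $y\in I$ such that the nonzero vectors of $Mb(y)g$ are bounded away from zero, uniformly in $g$. Let $h=b(y)/|b(y)|^{1/N}$, which lies in a fixed compact subset of $\cH$. By Mahler's criterion, $Mhg$ lies in a fixed compact set of lattices. The map $\Gamma x\mapsto Mx$ is proper \cite[Theorem 1.13]{Rag72}, and the lemma follows.
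\end{IEEEproof}

\begin{lem}\label{lem_dense}
Let $g_i\in\cG$ with $\omega(g_i)\to\infty$, and let $h_0\in\cH$ and $x_0\in\cG$. Along a subsequence there are $A_i\in\Gamma$ and $h_i\in\cH$ such that $h_i\to h_0$ and $A_ih_ig_i\to x_0$.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem_compact}, along a subsequence we have $\gamma_ih_i'g_i=k_i$ with $\gamma_i\in\Gamma$, $h_i'\to h'\in\cH$ and $k_i\to k\in\cG$. Since $\gamma_i^{-1}=h_i'g_ik_i^{-1}$, we have $\omega(\gamma_i^{-1})\to\infty$.

Suppose that a proper algebraic subgroup, with Lie algebra $\mathfrak l$, contains $\gamma_i\cH\gamma_i^{-1}$ for infinitely many $i$. For these $i$, the proper subalgebra $\gamma_i^{-1}\mathfrak l\gamma_i$ contains the Lie algebra $\mathfrak h$ of $\cH$. The off-diagonal blocks are irreducible, pairwise nonisomorphic $\mathfrak h$-modules. So this subalgebra is the sum of $\mathfrak h$ and some of these blocks. Their positions, together with the diagonal, form a transitive relation on $[L]$ that omits some pair. Hence the subalgebra preserves $\RR^J$, the space of row vectors supported on the blocks in $J$, for some nonempty proper $J$.

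Every $\mathfrak h$-invariant subspace is of the form $\RR^J$, so $\mathfrak l$ has only finitely many invariant subspaces. Thus, for infinitely many $i$, both $J$ and the $\mathfrak l$-invariant subspace $\RR^J\gamma_i^{-1}$ are the same. For two such indices $i$ and $j$, the matrix $\gamma_i^{-1}\gamma_j\in\Gamma$ preserves $\RR^J$ and is therefore block triangular. Its two diagonal blocks have integer determinants with product $1$. This gives $\vol((\gamma_i^{-1})_J)=\vol((\gamma_j^{-1})_J)$, which contradicts $\omega(\gamma_i^{-1})\to\infty$.

Equidistribution therefore applies. Given neighborhoods of $h_0h'^{-1}$ in $\cH$ and of $x_0k^{-1}$ in $\cG$, for all large $i$ there are $h$ in the first and $\gamma\in\Gamma$ such that $\gamma\gamma_ih\gamma_i^{-1}$ lies in the second. With $A_i=\gamma\gamma_i$ and $h_i=hh_i'$ we have $A_ih_ig_i=(\gamma\gamma_ih\gamma_i^{-1})k_i$. Shrinking the neighborhoods along a subsequence proves the claim.
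\end{IEEEproof}

\subsection{Exact designs}\label{sec_exact}
The next lemma supplies the transversality. We write $Q_m$ for the $m$th block row of $Q$.

\begin{lem}\label{lem_trace}
Let $\cW$ be a space of dimension $L-1$ of traceless symmetric $Lt\times Lt$ matrices. There is $Q\in\mathrm{SO}(Lt)$ such that $X\mapsto(\tr Q_mXQ_m^T)_{m\in[L]}$ is injective on $\cW$.
\end{lem}

\begin{IEEEproof}
We use induction on $L$, the case $L=1$ being trivial. View the members of $\cW$ as quadratic forms. A nonzero form on $\RR^n$ vanishes identically on at most two hyperplanes. So, for an $(L-1)$-dimensional space of forms, the hyperplanes on which some nonzero member vanishes make up a semialgebraic set of dimension at most $L-2$. If $n\ge L$, some hyperplane lies outside this set. Apply this for $n=Lt,\dots,Lt-t+1$, all of which are at least $L$. We obtain a $t$-dimensional subspace $\mathcal V$ such that restriction to $\mathcal V^\perp$ is injective on $\cW$.

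There is also a $t$-dimensional subspace on which some member of $\cW$ has nonzero trace, namely the span of the top $t$ eigenvectors of a nonzero member. Each of the two properties holds outside a proper algebraic subset of the Grassmannian, so some $\mathcal V$ has both. The members of $\cW$ with zero trace on $\mathcal V$ form a space of dimension $L-2$, which restricts injectively to traceless forms on $\mathcal V^\perp$. Let $Q_1$ be an orthonormal basis of $\mathcal V$, and obtain the other block rows from the induction hypothesis. Changing the sign of a row if necessary gives $|Q|=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_key}]
Suppose the lemma is false. Then there are $g_i\in\cG$ with $\omega(g_i)\to\infty$, none of which admits a pair $(A,h)$. We pass to subsequences freely.

\emph{Small changes of scaling.} Let $\mathfrak a$ be the space of traceless matrices $\diag(u_1I_t,\dots,u_LI_t)$. Choose linear isometries $\Theta_i:\RR^{L-1}\to g_i^{-1}\mathfrak ag_i$ for the Frobenius norm. We may assume that they converge to an isometric embedding $\Theta$. Put $u_i(z)=g_i\Theta_i(z)g_i^{-1}\in\mathfrak a$.

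We claim that every $\Theta(z)$ is nilpotent. Otherwise, being traceless, it has two distinct eigenvalues. The spectral projections of $\Theta_i(z)$ for a small circle around one of them converge, so they are bounded. For large $i$ each has the form $g_i^{-1}P_Jg_i$, where $P_J$ is the coordinate projection onto a nonempty proper set $J$ of blocks. By Jacobi's identity, the product of the nonzero singular values of this matrix is
\begin{equation}
\vol\big((g_i^{-T})_J\big)\vol\big((g_i)_J\big)=\vol\big((g_i)_{J^c}\big)\vol\big((g_i)_J\big)\ge\omega(g_i)^2\to\infty .
\end{equation}
This contradiction proves the claim.

The claim has two consequences. First, the diagonal matrix $u_i(z)$ has the eigenvalues of $\Theta_i(z)$, so $u_i(z)\to0$. By linearity the convergence is uniform on bounded sets. Second, a nonzero nilpotent matrix is not skew-symmetric, so $\cW=\{\Theta(z)+\Theta(z)^T:z\in\RR^{L-1}\}$ has dimension $L-1$.

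\emph{Choice of the target.} Let the columns of $Y_{i,m}$ be an orthonormal basis for the span of the first $mt$ columns of $g_i^{-1}$. We may assume $Y_{i,m}\to Y_m$ for each $m$. Choose $Q\in\mathrm{SO}(N)$ that satisfies the conclusion of Lemma~\ref{lem_trace} for $\cW$ and has $|Q_{[m]}Y_m|\ne0$ for all $m$. This is possible because each condition asks for the nonvanishing of an analytic function that is not identically zero on the connected group $\mathrm{SO}(N)$.

Fix $h_0\in\cH$ satisfying (b). By Lemma~\ref{lem_dense} there are $A_i\in\Gamma$ and $h_i\to h_0$ with
\begin{equation}
x_i:=A_ih_ig_i\to h_0Q.
\end{equation}
Since $A_i=x_ig_i^{-1}h_i^{-1}$, the submatrix $(A_i)_{[m],[m]}$ equals $(x_i)_{[m]}Y_{i,m}$ times a nonsingular matrix. Moreover, $(x_i)_{[m]}Y_{i,m}$ converges to the nonsingular matrix $(h_0)_{[m],[m]}Q_{[m]}Y_m$. So $A_i$ satisfies (c) for large $i$.

\emph{Correction.} Define
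\begin{equation}
\Phi_i(z)=\varphi\big(A_ih_ie^{u_i(z)}g_i\big)-\varphi\big(h_ie^{u_i(z)}\big)
=\varphi\big(x_ie^{\Theta_i(z)}\big)-\varphi\big(h_ie^{u_i(z)}\big).
\end{equation}
All the matrices to which $\varphi$ is applied have determinant one, so $\Phi_i$ takes values in the hyperplane of vectors with sum zero. Uniformly on bounded sets, $\Phi_i$ converges to
\begin{equation}
\Phi(z)=\varphi\big(h_0Qe^{\Theta(z)}\big)-\varphi(h_0)=\varphi\big(Qe^{\Theta(z)}\big).
\end{equation}
We have $\Phi(0)=0$. Differentiating $\frac12\log|Q_{[m]}e^{\Theta(z)}e^{\Theta(z)^T}Q_{[m]}^T|$ shows that the derivative $\Phi'$ at $0$ is
\begin{equation}
\Phi'z=\Big(\tfrac12\tr Q_m\big(\Theta(z)+\Theta(z)^T\big)Q_m^T\Big)_{m\in[L]}.
\end{equation}
By the choice of $Q$, this is an isomorphism onto the hyperplane.

Choose $\rho>0$ such that $\|z-(\Phi')^{-1}\Phi(z)\|\le\rho/2$ for $\|z\|\le\rho$. For large $i$, the map $z\mapsto z-(\Phi')^{-1}\Phi_i(z)$ sends this closed ball into itself. Brouwer's theorem gives a point $z_i$ in the ball with $\Phi_i(z_i)=0$. Then $A_i$ and $h=h_ie^{u_i(z_i)}$ satisfy (a) for $g_i$. As $h_ie^{u_i(z_i)}\to h_0$, (b) also holds for large $i$. This contradicts the choice of the $g_i$.
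\end{IEEEproof}

\begin{remark}
The proof is by contradiction and compactness. It gives neither a numerical bound on $c(L,t)$ nor an efficient way to find the design.
\end{remark}

\section{Case study}\label{sec_case}
In the first two subsections the inputs are white, with $B_l=\sqrt{P/t}\,I_t$, and $H=[H_1\cdots H_L]$ is fixed as $P$ grows.

\subsection{Generic MIMO MAC}
\begin{coro}\label{coro_generic}
Let $r<Lt$, and suppose that $[H_l]_{l\in J}$ has full rank for every nonempty $J$. For all sufficiently large $P$, CFMA over $\cO_t$ achieves the symmetric capacity $C([L])/L$. Moreover, it achieves all of $\mathcal F$ except for a fraction $O(1/\log P)$ of its $(L-1)$-dimensional volume.
\end{coro}

\begin{IEEEproof}
We have $C(J)=\frac12\min\{t\,\#J,r\}\log P+O(1)$. At the symmetric point, a nonempty proper set $J$ has slack
\begin{equation}
\tfrac12\big(\min\{t\,\#J,r\}-r\,\#J/L\big)\log P+O(1),
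\end{equation}
and the coefficient of $\log P$ is positive. So Theorem~\ref{thm_main} applies for large $P$. The same estimate shows that $\mathcal F$ contains an $(L-1)$-dimensional ball of radius proportional to $\log P$, while its diameter is $O(\log P)$. The tuples not covered by Theorem~\ref{thm_main} lie in $2^L-2$ slabs of bounded width, and each slab meets $\mathcal F$ in volume $O((\log P)^{L-2})$.
\end{IEEEproof}

\begin{remark}
For $t=r=1$ and equal gains, the first claim gives a power threshold of the kind conjectured in \cite{ZG17}. Here the coefficient matrix may depend on $P$, and the receiver uses algebraic successive cancellation.
\end{remark}

\subsection{Integer and commutative coefficients}
We now show that Corollary~\ref{coro_generic} can fail for rings of small rank.

\begin{thm}\label{thm_loss}
Let $L$ be even and $r=Lt/2$, and let $\cO$ be a coefficient ring of rank $\delta$. Let $R_{\cO}(P)$ be the supremum of $\min_lr_l$ over all designs over $\cO$, for white inputs of power $P$. For Lebesgue almost every $H$,
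\begin{equation}
\limsup_{P\to\infty}\frac{R_{\cO}(P)}{C([L])/L}\le2\sqrt{\frac{\delta}{t^2}+\frac4L}.
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $m=L/2$, so that $mt=r$ and $N=2r$. For any design, elimination over $\cD$ gives a set $J$ of size $m$ with $A_{[m],J}$ nonsingular. The row space of $A_{[m]}D$ is that of $A_{[m],J}^{-1}A_{[m]}D$. The matrix $A_{[m],J}^{-1}A_{[m]}$ consists of an identity submatrix and $m^2$ further blocks in the real span of $\cO$. So all these row spaces lie in a semialgebraic subset of the Grassmannian of $r$-planes in $\RR^{2r}$ of dimension at most $\delta m^2+Lt^2$. Its closure $\mathcal U$ is compact, has the same dimension, and does not depend on $P$ or $H$.

The $r$-planes that meet a given $r$-plane in dimension at least $j$ have codimension $j^2$. Hence, for almost every $H$, the row space of $H$ is an $r$-plane that meets every member of $\mathcal U$ in dimension at most
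\begin{equation}
d=\big\lfloor\sqrt{\delta m^2+Lt^2}\big\rfloor .
\end{equation}
Fix such an $H$, and let $\Pi_0$ be the orthogonal projection onto its kernel. There is $c_H>0$ such that $S\succeq c_H(\Pi_0+P^{-1}I)$ for $P\ge1$. If the rows of $Q$ are an orthonormal basis of a member of $\mathcal U$, then $Q\Pi_0Q^T$ has nullity at most $d$. By compactness, all but its $d$ smallest eigenvalues are bounded below uniformly over $\mathcal U$. Thus $\log|QSQ^T|\ge-d\log P-O(1)$, uniformly over all designs.

Take $Q$ for the row space of $A_{[m]}D$. Since $|A_{[m],J}|$ is a nonzero integer, the Cauchy--Binet formula gives $\vol(A_{[m]}D)\ge\prod_{l\in J}|D_l|$. Therefore
\begin{equation}\label{eq_loss}
\sum_{j\le m}\varphi_j(ADS^{1/2})=\log\vol(A_{[m]}D)+\tfrac12\log|QSQ^T|\ge\sum_{l\in J}\log|D_l|-\frac d2\log P-O(1).
\end{equation}

The matrix $(EA)_{[m],J}=E_{[m],[m]}A_{[m],J}$ is nonsingular. By Hall's theorem there is a bijection $j\mapsto l(j)$ from $[m]$ to $J$ with $\tilde a_{j,l(j)}\ne0$. Then (\ref{eq_rate}) and (\ref{eq_loss}) give $\sum_{l\in J}r_l\le\frac d2\log P+O(1)$, so $R_{\cO}(P)\le\frac dL\log P+O(1)$. Dividing by $C([L])/L=\frac t4\log P+O(1)$ gives the bound.
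\end{IEEEproof}

\begin{remark}
For the integer coefficients of \cite{ZEZ23} we have $\delta=1$, and the bound is below one for $t\ge3$ and even $L\ge30$. If $\cO$ is commutative, then $\cD$ is a number field, generated by one matrix, so $\delta\le t$. The bound then tends to zero as $L$ and $t$ both grow. On almost all of the same channels, $\cO_t$ attains the ratio one at finite power by Corollary~\ref{coro_generic}. Theorem~\ref{thm_loss} concerns the expression (\ref{eq_rate}) with white inputs. It says nothing about other covariances or about one codebook per antenna.
\end{remark}

\subsection{Weak channels}\label{sec_weak}
The constant in Theorem~\ref{thm_main} cannot be zero. For the scalar two-user MAC this was shown in \cite{ZG17}. For any $t$ and any coefficient ring, let $L=2$ and $G^TG\preceq I$, so that $S\succeq I/2$. Assume also that $G_1^TG_2\ne0$, so that $\mathcal F$ is a segment of positive length.

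Suppose first that $a_{11}$ and $a_{12}$ are both nonzero, and put $M_l=a_{1l}D_l$. Concavity of the log-determinant and integrality of $|a_{1l}|$ give
\begin{equation}
2\varphi_1(ADS^{1/2})\ge\log\big|\tfrac12M_1M_1^T+\tfrac12M_2M_2^T\big|\ge\log|D_1|+\log|D_2|.
\end{equation}
Hence $r_1+r_2\le0$. Suppose instead that only $a_{1l}$ is nonzero. Then $r_l\le-\frac12\log|S_{\{l\},\{l\}}|$, which by (\ref{eq_jacobi}) is the least value of $R_l$ on $\mathcal F$. So in both cases $(r_1,r_2)$ can lie on $\mathcal F$ only at a corner.

\section{Conclusion}
With matrix scalings and coefficients from a division algebra, CFMA needs only one codebook and one lattice decoding per user to achieve the dominant face of any Gaussian MIMO MAC with given input covariances, apart from a layer whose width depends only on $L$ and $t$. The scheme cannot avoid some such layer, and for many users and antennas its rate expression fails to give this result with commutative coefficients. An explicit bound on the width, and an efficient method for finding the designs, remain open.

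\end{document}
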